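# SHARP STEP SIZE CONDITION FOR THE UNRELAXED EXTRAGRADIENT METHOD FOR NONEXPANSIVE MAPPINGS WITH WEAKLY CONVERGENT ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Nadezhkina–Takahashi extragradient method for a monotone $k$-Lipschitz variational inequality and a nonexpansive fixed point problem that have a common solution in a Hilbert space. Suppose that the Mann parameters are zero, or summable, and that the step sizes $\lambda_n$ lie in a compact subinterval of $(0,1/k)$. We prove that the method converges weakly for all such problems in which the nonexpansive mapping has weakly convergent Picard iterates if and only if $\sum_n(\lambda_{n+h}-\lambda_n)^2<\infty$ for some integer $h\ge1$. For every sequence violating this condition, we construct a counterexample in $\ell^2$ with a compact skew-adjoint operator and an asymptotically regular nonexpansive mapping.

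**Key Words and Phrases:** Extragradient method, nonexpansive mappings, asymptotic regularity, variable step sizes, weak convergence, counterexample.

**2020 Mathematics Subject Classification:** 47H09, 47H05, 47J25, 49J40.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The mapping $A:C\to H$ is $k$-Lipschitz continuous and monotone, that is, $\langle Au-Av,u-v\rangle\ge0$ on $C$. Its variational inequality has the solution set

$$\Omega=\{u\in C:\langle Au,v-u\rangle\ge0,\ \forall v\in C\}.$$

The mapping $S:C\to C$ is nonexpansive, with fixed point set $F(S)$. It is called asymptotically regular if $\|S^{n+1}x-S^nx\|\to0$ for every $x\in C$.

To approximate a point of $F(S)\cap\Omega$, Nadezhkina and Takahashi (Ref. 1) combined the scheme of Takahashi and Toyoda (Ref. 2) with Korpelevich's extragradient step (Ref. 3):

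$$\begin{cases}x_0\in C,\\ y_n=P_C(x_n-\lambda_nAx_n),\quad t_n=P_C(x_n-\lambda_nAy_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)St_n,\quad\forall n\ge0.\end{cases}\tag{I}$$

**Theorem 1.1** (Ref. 1). *Suppose that $F(S)\cap\Omega\ne\emptyset$, $\{\lambda_n\}\subset[a,b]\subset(0,1/k)$ and $\{\alpha_n\}\subset[c,d]\subset(0,1)$. Then $\{x_n\}$ and $\{y_n\}$ converge weakly to $z=\lim_nP_{F(S)\cap\Omega}x_n$.*

Ceng, Petruşel and Yao (Ref. 4, Theorem 3.1) proposed two extensions. First, they used the predictor $P_C[(1-\beta_n)u_n+\beta_nP_Cu_n]$, where $u_n=x_n-\lambda_nAx_n$ and $\beta_n\in[0,1]$. This point equals $P_Cu_n$, because $(1-\beta_n)(u_n-P_Cu_n)$ is normal to $C$ at $P_Cu_n$. Their scheme therefore coincides with (I). Second, they enlarged the parameter range to

$$\{\lambda_n\}\subset[a,b]\subset(0,1/k),\qquad\{\alpha_n\}\subset[0,1],\qquad\limsup_{n\to\infty}\alpha_n<1.\tag{1}$$

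This range includes the unrelaxed method $\alpha_n\equiv0$, for which the asserted convergence fails: take $C=H=\mathbb R$, $A=0$, $S=-I$ and $x_0=1$. The proof in Ref. 4 uses a lemma of Schu that requires $\inf\alpha_n>0$.

We ask how much of the second extension can be saved. The choice $A=0$, $\alpha_n\equiv0$ shows that one must assume

$$\{S^nx\}\text{ converges weakly for every }x\in C.\tag{W}$$

When $F(S)\neq\emptyset$, condition (W) holds for asymptotically regular mappings by Opial's theorem (Ref. 5). Bruck (Ref. 6) showed that it is equivalent to weak convergence of $S^{n+1}x-S^nx$ to zero for all $x$.

The closest convergence results known to us impose more. Either the Mann parameters provide relaxation, as in Refs. 1, 7 and 8, or all the composed mappings are strongly nonexpansive or averaged, as in Bruck and Reich (Ref. 9) and Combettes and Yamada (Ref. 10). Such assumptions give $\|x_n-Sx_n\|\to0$, so that demiclosedness applies. Under (W) this residual need not tend to zero, as the shift on $\ell^2$ shows.

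We prove that, for summable $\{\alpha_n\}$, the sufficiency of (W) is decided by the following approximate periodicity of the step sizes:

$$\sum_{n=0}^\infty(\lambda_{n+h}-\lambda_n)^2<\infty\quad\text{for some integer }h\ge1.\tag{P}$$

**Theorem 1.2.** *Let $\{\lambda_n\}\subset[a,b]\subset(0,1/k)$, $\{\alpha_n\}\subset[0,1]$ and $\sum_n\alpha_n<\infty$. The following are equivalent.*

*(a) Condition (P) holds.*

*(b) The conclusion of Theorem 1.1 holds for all $H,C,A,S,x_0$ such that $F(S)\cap\Omega\ne\emptyset$ and $S$ satisfies (W).*

*(c) The sequence $\{x_n\}$ converges weakly whenever $C=H=\ell^2$, $A$ is a compact skew-adjoint linear operator with $\|A\|\le k$, and $S$ is nonexpansive and asymptotically regular with $F(S)=\{0\}$.*

For example, let $\lambda\in(0,1/k)$ and let $\varepsilon>0$ be small. The steps $\lambda+\varepsilon(-1)^n$ satisfy (P). The convergent steps $\lambda+\varepsilon(n+1)^{-\gamma}\sin n$, with $\gamma>0$, satisfy (P) exactly when $\gamma>1/2$.

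Section 3 proves (a)$\Rightarrow$(b) and gives two applications. Opial's theorem gives (b)$\Rightarrow$(c). Section 4 proves (c)$\Rightarrow$(a) by constructing a counterexample for each sequence violating (P). We write $\rightharpoonup$ for weak convergence and $\to$ for norm convergence.

## 2. Preliminaries

For $x\in H$ and $u\in C$, the projection satisfies

$$\langle x-P_Cx,u-P_Cx\rangle\le0,\qquad\|P_Cx-u\|^2\le\|x-u\|^2-\|x-P_Cx\|^2.\tag{2}$$

By Minty's lemma, $\Omega=\{w\in C:\langle Au,u-w\rangle\ge0,\ \forall u\in C\}$. In particular, $\Omega$ is closed and convex. We use three known lemmas.

**Lemma 2.1** (Refs. 2, 5). *Let $D\subset H$ be nonempty, closed and convex. Suppose that $\|x_{n+1}-u\|\le\|x_n-u\|$ for all $u\in D$ and $n\ge0$, and that all weak cluster points of $\{x_n\}$ lie in $D$. Then $x_n\rightharpoonup z$ and $P_Dx_n\to z$ for some $z\in D$.*

**Lemma 2.2** (Refs. 5, 6). *If $\{u_n\}\subset C$, $u_n\rightharpoonup u$ and $u_n-Su_n\to0$, then $u\in F(S)$. If $S^nx\rightharpoonup u$, then also $u\in F(S)$.*

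**Lemma 2.3** (Ref. 11). *If nonnegative numbers satisfy $a_{n+1}\le a_n+b_n$ and $\sum_nb_n<\infty$, then $\{a_n\}$ converges.*

Parts (a) and (b) of the next lemma are the standard estimates for (I). Part (c) compares two different extragradient steps.

**Lemma 2.4.** *Assume (1) and $F(S)\cap\Omega\ne\emptyset$. The sequences in (I) have the following properties.*

*(a) $\|t_n-u\|\le\|x_n-u\|$ for all $u\in\Omega$. Moreover, $x_n-t_n\to0$, $x_n-y_n\to0$, and every weak cluster point of $\{x_n\}$ lies in $\Omega$.*

*(b) $\sum_n\alpha_n\|x_n-St_n\|^2<\infty$.*

*(c) There is a summable sequence $\sigma_n\ge0$ such that*

$$\|t_n-t_m\|^2\le\|x_n-x_m\|^2+\sigma_n+\sigma_m+(\lambda_n-\lambda_m)^2,\quad\forall n,m\ge0.$$

**Proof.** Put $r_n^2=\|x_n-y_n\|^2+\|y_n-t_n\|^2$. By (2),

$$2\langle x_n-\lambda_nAy_n-y_n,t_n-y_n\rangle\le2\lambda_n\langle Ax_n-Ay_n,t_n-y_n\rangle\le bk\,r_n^2.$$

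Hence, for $u\in C$, a second use of (2) gives

$$\begin{aligned}\|t_n-u\|^2&\le\|x_n-u\|^2-\|x_n-t_n\|^2+2\lambda_n\langle Ay_n,u-t_n\rangle\\&\le\|x_n-u\|^2+2\lambda_n\langle Ay_n,u-y_n\rangle-(1-bk)r_n^2.\end{aligned}\tag{3}$$

The last inner product is nonpositive when $u\in\Omega$, which proves the first assertion. For $q\in F(S)\cap\Omega$ it follows that

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-(1-\alpha_n)\big[(1-bk)r_n^2+\alpha_n\|x_n-St_n\|^2\big].$$

Thus $\{x_n\}$ is bounded, $\sum r_n^2<\infty$, and (b) holds.

Put $g_n=(x_n-t_n)/\lambda_n$, so that $\|g_n\|\le2r_n/a$. Expanding the squares in (3) about $y_n$ yields

$$\langle g_n,u-y_n\rangle\le\langle Ay_n,u-y_n\rangle+\frac{r_n^2}{2a},\quad\forall u\in C.\tag{4}$$

By monotonicity, $\liminf_n\langle Au,u-y_n\rangle\ge0$. Minty's lemma now completes (a).

Add (4) with $u=y_m$ to the same inequality with $n$ and $m$ interchanged. Monotonicity gives

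$$\langle g_n-g_m,y_m-y_n\rangle\le(r_n^2+r_m^2)/(2a).$$

Since $\|x_n-y_n\|\le r_n$, there is a constant $M$ with $\langle g_n-g_m,x_m-x_n\rangle\le M(r_n^2+r_m^2)$. Finally,

$$\begin{aligned}\|t_n-t_m\|^2={}&\|x_n-x_m\|^2+2\lambda_n\langle g_n-g_m,x_m-x_n\rangle\\&+\|\lambda_ng_n-\lambda_mg_m\|^2+2(\lambda_n-\lambda_m)\langle g_m,x_m-x_n\rangle.\end{aligned}$$

The last term is at most $(\lambda_n-\lambda_m)^2+\|g_m\|^2\|x_m-x_n\|^2$. Therefore (c) holds with $\sigma_n$ a constant multiple of $r_n^2$. □

## 3. Weak Convergence Theorem

We first prove a general proposition that takes the place of demiclosedness. Its proof draws on several earlier ideas. Step 2 produces an almost-orbit in the sense of Miyadera and Kobayasi (Ref. 12). Step 4 uses the weakly stable subspace of a unitary operator, as in Foguel (Ref. 13). Step 5 uses the averaging argument of Blum and Hanson (Ref. 14). Hypothesis (ii) is a property of the almost nonexpansive sequences of Djafari Rouhani (Ref. 15).

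**Proposition 3.1.** *Let $S$ satisfy (W), and let $D\subset C$ be closed and convex with $F(S)\cap D\ne\emptyset$. Let $\{x_n\},\{t_n\}\subset C$ satisfy*

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)St_n,\qquad\alpha_n\in[0,1],\qquad\sum_n\alpha_n<\infty.$$

*Assume that*

*(i) $\|t_n-u\|\le\|x_n-u\|$ for all $u\in D$, $x_n-t_n\to0$, and every weak cluster point of $\{x_n\}$ lies in $D$;*

*(ii) for some integer $h\ge1$, the limit $\lim_n\|x_{n+sh}-x_n\|$ exists for every integer $s\ge1$.*

*Then $\{x_n\}$ converges weakly to $z=\lim_nP_{F(S)\cap D}x_n$.*

**Proof.** For $q\in F(S)\cap D$, the sequence $\{\|x_n-q\|\}$ is nonincreasing. By Lemma 2.1, it suffices to show that an arbitrary weak cluster point $w_0$ belongs to $F(S)$.

By a diagonal argument, choose $n_i\to\infty$, all congruent modulo $h$, such that

$$x_{n_i+j}\rightharpoonup w_j\quad\text{for every }j\in\mathbb Z.$$

The points $w_j$ form a bounded subset of $D$.

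*Step 1. An inequality for the limit points.* Fix $q\in F(S)\cap D$ and define

$$\Lambda_j(u)=\|u-w_j\|^2-\|q-w_j\|^2.$$

We have $x_{n+1}-Sx_n\to0$, and $\{\|x_n-q\|\}$ converges. Hence, for fixed $u\in C$,

$$\|Su-x_{n+1}\|^2-\|q-x_{n+1}\|^2\le\|u-x_n\|^2-\|q-x_n\|^2+o(1).$$

Each difference of squares is a continuous affine function of the iterate. Passing to the limit along $n=n_i+j$ gives

$$\Lambda_{j+1}(Su)\le\Lambda_j(u),\quad\forall u\in C,\ j\in\mathbb Z.\tag{5}$$

*Step 2. The sequence $\{w_l\}$ converges weakly as $l\to+\infty$.* Iterating (5) from $u=w_j$, we obtain

$$\|S^lw_j-w_{j+l}\|^2\le\|q-w_{j+l}\|^2-\|q-w_j\|^2,\quad\forall l\ge0.\tag{6}$$

In particular, $\{\|q-w_j\|\}$ is nondecreasing. Since it is bounded, the right side of (6) is at most a number $\varepsilon_j$, independent of $l$, with $\varepsilon_j\to0$ as $j\to+\infty$.

By (W) and Lemma 2.2, $S^lw_j\rightharpoonup p_j\in F(S)$. Every weak cluster point $p$ of $\{w_l\}_{l\ge0}$ satisfies $\|p-p_j\|^2\le\varepsilon_j$, so $p=\lim_jp_j$. Therefore

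$$w_l\rightharpoonup p\in F(S)\cap D.$$

From now on take $q=p$, and translate the origin so that $p=0$. We shall prove that $w_0=0$.

*Step 3. Correlations persist.* Since $w_j\in D$, hypothesis (i) gives $\Lambda_j(t_n)\le\Lambda_j(x_n)$. Also $x_{n+1}-St_n=\alpha_n(x_n-St_n)$, and all the sequences are bounded. By (5), there is a constant $M$ such that

$$\Lambda_{j+1}(x_{n+1})\le\Lambda_j(x_n)+M\alpha_n$$

for all $j,n$. Now $\Lambda_j(u)=\|u\|^2-2\langle u,w_j\rangle$. Summation gives

$$\langle x_{n+l},w_l\rangle\ge\langle x_n,w_0\rangle-\frac12\Big(\|x_n\|^2-\lim_m\|x_m\|^2+M\sum_{m\ge n}\alpha_m\Big).$$

If $w_0\ne0$, then for all sufficiently large $i$,

$$\langle x_{n_i+l},w_l\rangle\ge\tfrac12\|w_0\|^2,\quad\forall l\ge0.\tag{7}$$

*Step 4. A unitary model.* By (ii) and the convergence of $\{\|x_n\|\}$, the formula

$$[f,g]=\lim_{n\to\infty}\Big\langle\sum_sf_sx_{n+sh},\sum_sg_sx_{n+sh}\Big\rangle$$

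defines a positive semidefinite, shift-invariant form on the finitely supported real sequences indexed by $\mathbb Z$. Factor out its null space and complete, obtaining a Hilbert space $\mathcal H$. The forward shift induces a unitary operator $V$ on $\mathcal H$. If $v$ is the class of the unit sequence at $0$, the vectors $V^sv$ span a dense subspace.

Weak lower semicontinuity of the norm gives $\|\sum_sf_sw_{sh}\|^2\le[f,f]$. Hence there is a linear operator $Q:\mathcal H\to H$ with

$$\|Q\|\le1,\qquad QV^sv=w_{sh},\quad\forall s\in\mathbb Z.$$

By Step 2 and density, $QV^s\xi\rightharpoonup0$ as $s\to+\infty$ for every $\xi\in\mathcal H$. Taking adjoints, we see that the range of $Q^*$ lies in the closed subspace

$$\mathcal H_0=\{\xi\in\mathcal H:V^{-s}\xi\rightharpoonup0\text{ as }s\to+\infty\}.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal H_0$. Then $Q=Q\Pi$. Since $V\mathcal H_0=\mathcal H_0$, the operators $\Pi$ and $V$ commute. With $v_0=\Pi v$, we obtain

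$$w_{sh}=QV^sv_0,\qquad\lim_{|s|\to\infty}\langle V^sv_0,v_0\rangle=0.\tag{8}$$

*Step 5. Conclusion.* Suppose that $w_0\ne0$, and fix $N\ge1$. Choose $m_1<\dots<m_N$ among the indices $n_i$ for which (7) holds, and put $s_\nu=(m_N-m_\nu)/h$. By (8), we can choose these indices so far apart that

$$|\langle V^{s_\nu}v_0,V^{s_{\nu'}}v_0\rangle|\le1/N\quad\text{for }\nu\ne\nu'.$$

Then (7) and (8) imply

$$\frac N2\|w_0\|^2\le\Big\langle x_{m_N},\sum_{\nu=1}^Nw_{s_\nu h}\Big\rangle\le\|x_0\|\,\Big\|\sum_{\nu=1}^NV^{s_\nu}v_0\Big\|\le\|x_0\|\sqrt{N(\|v_0\|^2+1)}.$$

This is impossible for large $N$. Thus $w_0=p\in F(S)$. □

**Theorem 3.1.** *Let $A:C\to H$ be monotone and $k$-Lipschitz continuous. Let $S:C\to C$ be nonexpansive and satisfy (W), with $F(S)\cap\Omega\ne\emptyset$. Assume (1), (P) and $\sum_n\alpha_n<\infty$. Then the sequences $\{x_n\},\{y_n\}$ generated by (I) converge weakly to $z=\lim_nP_{F(S)\cap\Omega}x_n$.*

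**Proof.** Lemma 2.4(a) gives hypothesis (i) of Proposition 3.1 with $D=\Omega$. Take $h$ from (P), fix $s\ge1$, and put $m=n+sh$. By Lemma 2.4(c) and boundedness, there is a constant $M$ such that

$$\|x_{n+1}-x_{m+1}\|^2\le\|x_n-x_m\|^2+\sigma_n+\sigma_m+(\lambda_n-\lambda_m)^2+M(\alpha_n+\alpha_m).$$

By (P) and the triangle inequality in $\ell^2$, the added terms are summable in $n$. Lemma 2.3 gives hypothesis (ii). The result follows from Proposition 3.1 and $x_n-y_n\to0$. □

**Remark 3.1.** If every Picard sequence of $S$ converges in norm, (P) can be omitted from Theorem 3.1. Indeed, (6) then gives $w_l\to p$. Since $\{\|w_l-p\|\}$ is nondecreasing, $w_0=p$ follows without hypothesis (ii). In particular, the counterexample in Section 4 must be infinite-dimensional.

Our first application determines the mappings $S$ for which the conclusion of Theorem 3.1 of Ref. 4 is valid when the step sizes have square-summable increments.

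**Corollary 3.1.** *Let $S:C\to C$ be nonexpansive with $F(S)\neq\emptyset$. Let $\{\lambda_n\}\subset[a,b]\subset(0,1/k)$ satisfy $\sum_n(\lambda_{n+1}-\lambda_n)^2<\infty$. Then $S$ satisfies (W) if and only if the conclusion of Theorem 1.1 holds for every monotone $k$-Lipschitz $A$ with $F(S)\cap\Omega\ne\emptyset$, every $x_0\in C$, and every $\{\alpha_n\}$ allowed by (1).*

**Proof.** The necessity of (W) follows by taking $A=0$ and $\alpha_n\equiv0$. For sufficiency, Theorem 3.1 leaves only the case $\sum\alpha_n=\infty$. Put $d_n=\|x_n-St_n\|$. Lemma 2.4(c) gives a summable sequence $\kappa_n\ge0$ with

$$d_{n+1}\le\alpha_nd_n+\|t_{n+1}-t_n\|\le\alpha_nd_n+\sqrt{(1-\alpha_n)^2d_n^2+\kappa_n}.$$

By convexity of the square, $d_{n+1}^2\le d_n^2+\kappa_n/(1-\alpha_n)$ for large $n$. Thus $\{d_n\}$ converges, and its limit is zero by Lemma 2.4(b). Hence $x_n-Sx_n\to0$, and Lemmas 2.1, 2.2 and 2.4(a) apply. □

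Following Ref. 9, a nonexpansive mapping $T$ is called strongly nonexpansive if $(u_n-v_n)-(Tu_n-Tv_n)\to0$ whenever $\{u_n-v_n\}$ is bounded and $\|u_n-v_n\|-\|Tu_n-Tv_n\|\to0$. Projections, resolvents and averaged mappings are examples.

**Corollary 3.2.** *Let $S:C\to C$ be nonexpansive and satisfy (W). Let $T:C\to C$ be strongly nonexpansive, with $F(S)\cap F(T)\ne\emptyset$. Then, for every $x\in C$, the sequence $\{(ST)^nx\}$ converges weakly to a common fixed point.*

**Proof.** Put $x_n=(ST)^nx$, $t_n=Tx_n$ and $D=F(T)$. For a common fixed point $q$,

$$\|x_{n+1}-q\|\le\|t_n-q\|\le\|x_n-q\|.$$

Strong nonexpansiveness gives $x_n-t_n\to0$. Lemma 2.2, applied to $T$, completes hypothesis (i) of Proposition 3.1. Hypothesis (ii) holds with $h=1$ because $ST$ is nonexpansive. □

## 4. Necessity of the Step Size Condition

**Theorem 4.1.** *Let $\{\alpha_n\}\subset[0,1]$ be summable, and let $\{\lambda_n\}\subset[a,b]\subset(0,1/k)$ violate (P). On $C=H=\ell^2$ there exist*

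*(a) a compact linear operator $A$ with $A^*=-A$ and $\|A\|\le k$,*

*(b) an asymptotically regular nonexpansive mapping $S$ with $F(S)=\{0\}$ and $S^nx\rightharpoonup0$ for all $x$,*

*and a starting point for which the sequence $\{x_n\}$ generated by (I) does not converge weakly.*

The mapping $S$ will send pulses through an infinite chain of filters. When two successive pulses meet in the $m$-th filter, almost all the energy of the later one is diverted to a side line. Under $S$ alone, this energy is discarded. Under (I), the step sizes rotate the parts of the diverted signal into mutually orthogonal directions, according to their entry times. The parts can then be delayed separately and reassembled into a new pulse at the entrance.

We need one lemma for the rotations and one for the filters. For a skew-adjoint operator $B$, write

$$T(\mu,B)=I-\mu B+\mu^2B^2.$$

This is the unconstrained extragradient step. It is nonexpansive when $0\le\mu\|B\|\le1$, since

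$$\|T(\mu,B)x\|^2=\|x\|^2-\mu^2\|Bx\|^2+\mu^4\|B^2x\|^2.$$

**Lemma 4.1.** *Let $0<\eta<1$. Let $\mu^\nu=\{\mu_j^\nu\}_{j\ge1}$ be finitely many, and at least two, sequences in $[0,1/k]$ whose pairwise differences are not square-summable. There exist a Euclidean space $E$, a unit vector $e\in E$, and skew-adjoint operators $B_1,\dots,B_L$ on $E$, with $\|B_j\|\le k\eta$, such that the vectors*

$$T(\mu_L^\nu,B_L)\cdots T(\mu_1^\nu,B_1)e\tag{9}$$

*are pairwise orthogonal and have norms in $[1-\eta,1]$.*

**Proof.** By scaling, assume $k=1$. Let $J$ be rotation through $\pi/2$ in $\mathbb R^2$. For $|u|<1$,

$$I-uJ+u^2J^2=\rho(u)\exp(-\theta(u)J),$$

where

$$\rho(u)=\sqrt{1-u^2+u^4}\in[1-u^2,1],\qquad\theta(u)=\arctan\frac u{1-u^2}.$$

Note that $\theta'(u)=(1+u^2)/(1-u^2+u^4)\ge1$.

Let $N$ be the number of pairs $p=(\nu,\nu')$ with $\nu<\nu'$. For these pairs choose successive finite intervals $I_p$, partitioning some $\{1,\dots,L\}$, such that

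$$\Sigma_p:=\sum_{j\in I_p}d_j^2\ge\frac{3N}{\eta^2},\qquad d_j=\mu_j^\nu-\mu_j^{\nu'}\quad(j\in I_p).$$

For $0\le t\le\pi/(2\Sigma_p)<1$, the mean value theorem gives

$$\sum_{j\in I_p}\big[\theta(td_j\mu_j^\nu)-\theta(td_j\mu_j^{\nu'})\big]\ge t\Sigma_p.$$

By continuity, the left side equals $\pi/2$ at some $t_p\le\pi/(2\Sigma_p)$. Set $\varepsilon_j=t_pd_j$ for $j\in I_p$. Then

$$\sum_{j=1}^L\varepsilon_j^2\le\sum_p\frac{\pi^2}{4\Sigma_p}<\eta^2.$$

Let $E$ be the tensor product of $N$ copies of $\mathbb R^2$, indexed by the pairs, and let $e$ be a tensor product of unit vectors. For $j\in I_p$, let $B_j$ act as $\varepsilon_jJ$ on factor $p$ and as the identity on the other factors.

Each vector (9) is a tensor product of unit vectors multiplied by $\prod_j\rho(\varepsilon_j\mu_j^\nu)\in[1-\eta^2,1]$. For $p=(\nu,\nu')$, the $p$-th factors of the vectors belonging to $\nu$ and $\nu'$ are orthogonal. □

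A *signal* is a nonnegative function on $\mathbb Z$. We write $\|f\|$ for its $\ell^2$ norm and $\delta_s$ for the unit signal at $s$.

Let $\tau\ge1$ be an integer, and let $K\ge2\tau$ be a multiple of $\tau$. Divide the coordinates of $z\in\mathbb R^K$ into residue classes modulo $\tau$, and arrange the absolute values in each class in nonincreasing order. Let $M_1(z)$ be the Euclidean norm of the $\tau$ first entries, and $M_2(z)$ that of the $\tau$ second entries. Taking absolute values, sorting, and taking norms are nonexpansive operations. Therefore $(M_1,M_2):\mathbb R^K\to\mathbb R^2$ is nonexpansive. Define

$$\begin{aligned}(\Phi f)(n)&=K^{-1/2}M_1\big(f(n-1),\dots,f(n-K)\big),\\(\Psi f)(n)&=K^{-1/2}M_2\big(f(n-1),\dots,f(n-K)\big).\end{aligned}$$

Both operators are order-preserving and positively homogeneous, and they commute with translations. Their outputs are supported in $\operatorname{supp}f+[1,K]$. They act term by term on sums of signals whose supports have mutual distances at least $K$.

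**Lemma 4.2.** *(a) If $f$ is supported in $\tau$ consecutive integers, then $\Psi f=0$ and $\|\Phi f\|=\|f\|$.*

*(b) If $0\le f\le u$ and $u$ is supported in $\tau$ consecutive integers, then*

$$\|\Psi(u+f(\cdot-\tau))\|^2=(1-\tau/K)\|f\|^2.$$

*(c) If $f$ has finite support, then*

$$\|\Phi f\|\le\|f\|,\qquad\|\Phi f-(\Phi f)(\cdot-1)\|^2\le\frac2K\|f\|^2.$$

**Proof.** Each integer belongs to exactly $K$ windows $[n-K,n-1]$. This proves the first inequality in (c). It also proves (a), because there each residue class has at most one nonzero entry.

In (b), the only possible nonzero entries in a class are $u(t)$ at $t$ and $f(t)$ at $t+\tau$. Exactly $K-\tau$ windows contain both positions. The second largest entry is $f(t)$ in those windows and zero in the others.

Moving a window by one position replaces one entry in one residue class. Consequently,

$$|(\Phi f)(n+1)^2-(\Phi f)(n)^2|\le\frac{f(n)^2+f(n-K)^2}K.$$

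Sum over $n$ and use $(s-t)^2\le|s^2-t^2|$ for $s,t\ge0$ to finish (c). □

**Proof of Theorem 4.1.**

*Step 1. Initial data.* Choose $N_0\ge0$ with $\sum_{n\ge N_0}\alpha_n<1/20$. Let $Z$ be the shift on $\ell^2(\mathbb Z)$ given by $Z\delta_s=\delta_{s-1}$, and put

$$R=\prod_{n<N_0}\big(\alpha_nI+(1-\alpha_n)Z\big).$$

Under the Fourier transform, $R$ is multiplication by a nonzero trigonometric polynomial, so it has dense range. Hence there are a finitely supported $\xi$ and an integer $n_0$ such that

$$\|R\xi-Z^{N_0}(\delta_{n_0}+\delta_{n_0+1})\|<1/20.\tag{10}$$

After a common translation, we may assume that $n_0\ge N_0$ and $\operatorname{supp}\xi\subset[N_0,\infty)$. Fix an integer $L_0$ larger than $n_0+1$ and than every point of $\operatorname{supp}\xi$.

*Step 2. Parameters.* Put $\eta_m=2^{-m-2}$ for $m\ge1$, and start with

$$n_1=n_0+1,\quad c_0=c_1=1,\quad D_1=0,\quad f_1=\delta_0,\quad u_1=\delta_{n_0}.$$

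We construct integers $n_m,D_m$, numbers $c_m$ and signals $f_m,u_m$ such that, with $\tau_m=n_m-n_{m-1}$,

$$\begin{gathered}\tau_m>n_{m-1}-n_0+D_m,\qquad0<c_m\le c_{m-1},\\\operatorname{supp}f_m\subset[0,D_m],\qquad\|f_m\|=1,\\\operatorname{supp}u_m\subset[n_0,n_{m-1}+D_m],\qquad u_m\ge c_{m-1}f_m(\cdot-n_{m-1}).\end{gathered}\tag{11}$$

These relations hold for $m=1$. Suppose that they hold for $m$. Put $K_m=\tau_m/\eta_m$ and $D_{m+1}=D_m+K_m$. Let $\Phi_m,\Psi_m$ be the filters with parameters $\tau_m,K_m$, and define

$$g_m=u_m+c_mf_m(\cdot-n_m),\quad f_{m+1}=\Phi_mf_m,\quad u_{m+1}=\Phi_mg_m,\quad\chi_m=\Psi_mg_m.$$

By (11), each of $f_m$ and $u_m$ is supported in $\tau_m$ consecutive integers. Lemma 4.2(a), together with Lemma 4.2(b) for $u=u_m$ and $f=c_mf_m(\cdot-n_{m-1})$, gives

$$\|f_{m+1}\|=1,\qquad\Psi_mf_m=0,\qquad\|\chi_m\|^2=(1-\eta_m)c_m^2.$$

Let $\Gamma_m=\operatorname{supp}\chi_m$, a nonempty subset of $[n_0,n_m+D_{m+1}]$.

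Apply Lemma 4.1, with $\eta=\eta_m$, to the zero sequence and the sequences $\{\lambda_{s+j}\}_{j\ge1}$, $s\in\Gamma_m$. Their pairwise differences are not square-summable, because (P) fails and $\lambda_n\ge a$. We obtain a space $E_m$, a unit vector $e_m$ and operators $B_{m,1},\dots,B_{m,L_m}$ such that, for $s\in\Gamma_m$,

$$T(\lambda_{s+L_m},B_{m,L_m})\cdots T(\lambda_{s+1},B_{m,1})e_m=\rho_{m,s}v_{m,s}.\tag{12}$$

Here $1-\eta_m\le\rho_{m,s}\le1$. The vectors $v_{m,s}$, together with $e_m$, are orthonormal, since the zero sequence leaves $e_m$ unchanged. Set

$$n_{m+1}=2n_m+D_{m+1}+L_m+1,\qquad c_{m+1}=\Big(\sum_{s\in\Gamma_m}\rho_{m,s}^2\chi_m(s)^2\Big)^{1/2}.\tag{13}$$

Then $(1-\eta_m)^2c_m\le c_{m+1}\le c_m$. The support and order properties of $\Phi_m$ give the remaining relations in (11) for $m+1$. This completes the induction. Moreover,

$$c_m\ge1-2\sum_{i\ge1}\eta_i=\tfrac12,\quad\forall m\ge0.\tag{14}$$

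*Step 3. The mappings.* A *line* of length $L$ over a Euclidean space $E$ is the space $E^L$. Its components are called cells, and the value in its last cell is its *output*. A line is scalar if $E=\mathbb R$.

Let $H$ be the Hilbert direct sum of one scalar *start line* of length $L_0$ and the following lines for each $m\ge1$, which form *stage $m$*:

- $K_m$ scalar *window lines*, of lengths $1,\dots,K_m$;
- one *side line* of length $L_m$ over $E_m$;
- for each $s\in\Gamma_m$, a scalar *return line* of length $\ell_{m,s}=n_{m+1}-L_m-s\ge1$.

Each stage is finite-dimensional, so $H$ is isometric to $\ell^2$.

Let $A$ act as $B_{m,j}$ on cell $j$ of the side line of stage $m$, and as zero on all other lines. Since $\|B_{m,j}\|\le k\eta_m\to0$, this operator has property (a).

Given $x\in H$, let $\varphi_1$ be the $\ell^2$ norm of the outputs of the start line and all return lines. For $m\ge1$, apply $(M_1,M_2)$, with parameters $\tau_m,K_m$, to the outputs of the window lines of stage $m$, ordered by length. Call the result $(\varphi_{m+1},\psi_m)$. Let $o_m$ be the output of the side line of stage $m$.

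To form $Sx$, remove the output of every line, move the other entries forward by one cell, and put the following *input* in the first cell:

| Line | Input |
|---|---|
| start line | $0$ |
| each window line of stage $m$ | $K_m^{-1/2}\varphi_m$ |
| side line of stage $m$ | $\psi_me_m$ |
| return line $(m,s)$ | $\langle o_m,v_{m,s}\rangle$ |

Each output is used in exactly one of the following nonexpansive operations: the norm defining $\varphi_1$, one of the maps $(M_1,M_2)$, or one of the maps $o_m\mapsto(\langle o_m,v_{m,s}\rangle)_s$. The results are embedded isometrically in disjoint groups of inputs. Thus the map from all outputs to all inputs is nonexpansive and fixes zero. It follows that $S:H\to H$ is nonexpansive and $S0=0$.

*Step 4. The Picard iterates.* First suppose that $x$ vanishes in all stages $m\ge m_0$. Let $\varphi_m(n)$ be the number $\varphi_m$ computed from $S^nx$, and set it equal to zero for $n<0$.

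Every input to the side line of stage $m$ is a multiple of $e_m$, which is orthogonal to all $v_{m,s}$. Therefore the return lines of that stage receive only zeros from time $L_m$ onward. For $m\ge m_0$, they receive only zeros at all times. Consequently the signal $\varphi_1$ has finite support. By induction, every $\varphi_m$ has finite support and every stage is eventually zero. The start line is eventually zero as well. Since the orbit is bounded, $S^nx\rightharpoonup0$.

For $m\ge m_0$, we have $\varphi_{m+1}=\Phi_m\varphi_m$. Fix such an $m$, and let $z_n$ be the component of $S^nx$ in the stages beyond $m$, with $z_{-1}=z_0=0$. The only input to these stages from outside is $\varphi_{m+1}$. The argument of Step 3 therefore gives

$$\|z_{n+1}-z_n\|^2\le\|z_n-z_{n-1}\|^2+|\varphi_{m+1}(n)-\varphi_{m+1}(n-1)|^2.$$

Since $S^nx=z_n$ for large $n$, summation and Lemma 4.2(c) yield

$$\limsup_n\|S^{n+1}x-S^nx\|^2\le\frac2{K_m}\|\varphi_m\|^2\le\frac2{K_m}\|\varphi_{m_0}\|^2.$$

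Letting $m\to\infty$ shows that $S^{n+1}x-S^nx\to0$.

The points $x$ just considered are dense, and all the mappings $S^n$ are nonexpansive. Both conclusions therefore hold for every $x\in H$. In particular $F(S)=\{0\}$, which proves (b). Also $F(S)\cap\Omega=\{0\}$.

*Step 5. An unrelaxed trajectory.* Identify the start line with $\ell^2(\{0,\dots,L_0-1\})$, with index $d$ denoting cell $L_0-d$. Define

$$\tilde x_0=\delta_{n_0}+\delta_{n_1},\qquad\tilde t_n=T(\lambda_n,A)\tilde x_n,\qquad\tilde x_{n+1}=S\tilde t_n,$$

where $\tilde x_0$ lies in the start line. Now let $\varphi_m(n),\psi_m(n),o_m(n)$ denote the quantities computed from $\tilde t_n$, extended by zero to $n<0$. They satisfy

$$\begin{gathered}\varphi_{m+1}=\Phi_m\varphi_m,\qquad\psi_m=\Psi_m\varphi_m,\\o_m(s+L_m)=\psi_m(s)\,T(\lambda_{s+L_m},B_{m,L_m})\cdots T(\lambda_{s+1},B_{m,1})e_m\quad(s\ge0),\\\varphi_1(n)^2=\delta_{n_0}(n)+\delta_{n_1}(n)+\sum_{m\ge1}\sum_{s\in\Gamma_m}\langle o_m(n-\ell_{m,s}),v_{m,s}\rangle^2,\end{gathered}\tag{15}$$

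with $o_m(n)=0$ for $n<L_m$. These equations express all values at time $n$ in terms of earlier values, so their solution is unique. We claim that it is given by

$$\varphi_m=u_m+\sum_{i\ge m}c_if_m(\cdot-n_i),\qquad\psi_m=\chi_m,\tag{16}$$

with $o_m$ defined by the second line of (15).

Write the proposed $\varphi_m$ as $g_m+\sum_{i>m}c_if_m(\cdot-n_i)$. The support of term $i$ starts no earlier than $n_i$, while the preceding supports end no later than $n_{i-1}+D_m$. By (11), the gap is at least

$$\tau_i-D_m>D_i-D_m\ge K_m.$$

Thus $\Phi_m$ and $\Psi_m$ act term by term. The definitions in Step 2 and the identity $\Psi_mf_m=0$ verify the first line of (15).

By (12), $o_m(s+L_m)=\chi_m(s)\rho_{m,s}v_{m,s}$ for $s\in\Gamma_m$, and $o_m$ vanishes at all other times. By orthonormality, the $(m,s)$ term in the last line of (15) is nonzero only at

$$n=s+L_m+\ell_{m,s}=n_{m+1}.$$

By (13), its sum over $s$ at that time is $c_{m+1}^2$. The last line of (15) therefore gives $\varphi_1=\sum_{i\ge0}c_i\delta_{n_i}$, which agrees with (16). This proves the claim.

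Let $\omega\in H$ have the entry $K_1^{-1/2}$ in the first cell of each window line of stage 1, and zeros elsewhere. Then $\|\omega\|=1$ and

$$\langle\tilde x_{n+1},\omega\rangle=\varphi_1(n)=\sum_{i\ge0}c_i\delta_{n_i}(n).\tag{17}$$

*Step 6. The given Mann parameters.* Run (I) from $x_0=\xi$, placed in the start line. During the first $N_0$ steps nothing leaves that line, and $A$ vanishes on it. Thus $x_{N_0}=R\xi$, and (10) gives $\|x_{N_0}-\tilde x_{N_0}\|<1/20$.

The mappings $S\circ T(\lambda_n,A)$ are nonexpansive and fix zero. Hence $\|\tilde x_n\|\le\sqrt2$ and

$$\|x_{n+1}-\tilde x_{n+1}\|\le\|x_n-\tilde x_n\|+\alpha_n\|\tilde x_n-\tilde x_{n+1}\|\le\|x_n-\tilde x_n\|+3\alpha_n.$$

It follows that $\|x_n-\tilde x_n\|<1/5$ for all $n\ge N_0$. By (14) and (17), for such $n$,

$$\langle x_{n+1},\omega\rangle>\tfrac3{10}\quad\text{if }n\in\{n_i\},\qquad\langle x_{n+1},\omega\rangle<\tfrac15\quad\text{otherwise}.$$

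Both cases occur infinitely often, so $\{x_n\}$ does not converge weakly. This proves Theorem 4.1 and completes the proof of Theorem 1.2. □

**Remark 4.1.** The exponent 2 in (P) cannot be increased in Theorem 3.1. The steps $\lambda+\varepsilon(n+1)^{-1/2}\sin n$ violate (P), although their increments belong to $\ell^p$ for every $p>2$. Theorem 4.1 also shows that norm convergence of the Picard iterates in Remark 3.1 cannot be weakened to asymptotic regularity.
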